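# Vanishing private information and the selection of truthful payoffs in finite menu auctions

Claude

*Autonomous unpublished manuscript*

We study the following menu auction $(G_\sigma)$, in which the agent has a small amount of private information:

$$\text{principals } i=1,\dots,n \text{ simultaneously choose bids } t_i\in\mathbb R_+^A,$$
$$\text{the agent observes } \varepsilon\in\mathbb R^A \text{ and chooses } a\in A \text{ to maximize } v_0(a)+\textstyle\sum_i t_i(a)+\sigma\varepsilon(a),$$
$$\text{principal } i \text{ receives } v_i(a)-t_i(a).$$

The set $A$ is finite, $|A|\ge2$, and the payoffs $v=(v_0,\dots,v_n)$ are arbitrary. The game $(G_0)$ is that of Bernheim and Whinston (1986). It can have a continuum of equilibria, some of them inefficient, because bids on unchosen actions are barely constrained. Applications usually assume that bids are **truthful**, meaning that $t_i=(v_i-r_i)^+$ for a constant $r_i$. We leave bids unrestricted and ask which pure-strategy equilibrium payoffs survive as $\sigma\downarrow0$.

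Let $P_a(z)$ be the probability that $a$ maximizes $z+\varepsilon$, and let $P(B)=\sum_{a\in B}P_a$. Throughout, $\varepsilon$ is integrable, ties have probability zero, and $P$ is strictly positive and continuously differentiable. Since $P$ is the gradient of $\mathbb E\max(z+\varepsilon)$, the substitution rates $w_{ab}\equiv-\partial P_a/\partial z_b$, $a\neq b$, are symmetric and non-negative. Moreover $\partial P_a/\partial z_a=\sum_{b\ne a}w_{ab}$. We call the shock **regular** if two conditions hold.

(R1) *Light tails.* There is $\kappa>0$ such that $\sum_{a\in B,\,b\notin B}w_{ab}\ge\kappa P(B)(1-P(B))$ for all $z$ and all $B\subset A$.

(R2) *Tail independence.* For $a\neq b$, $w_{ab}/\sqrt{P_aP_b}\to0$ along every sequence of $z$ for which $P_aP_b\to0$.

We call the shock **mixed logit** if $\varepsilon=\xi+\eta g$, where $\eta>0$, $g$ has i.i.d. standard Gumbel coordinates, and $\xi$ is independent of $g$ with all exponential moments finite. It is **logit** if $\xi=0$. Every law on $\mathbb R^A$ is a weak limit of mixed logit laws. Lemma 3 below shows that all mixed logit shocks and all nonsingular Gaussian shocks are regular.

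Write $y=v_0+\sum_it_i$ and $m_i=v_i-t_i$, so that principal $i$ expects $\Pi_i=\sum_aP_a(y/\sigma)m_i(a)$. Her bid is **stationary** if $\partial\Pi_i/\partial t_i(a)\le0$ for all $a$, with equality when $t_i(a)>0$. A profile is stationary if every bid is. In particular, every pure Nash equilibrium is stationary.

Lastly, let $W=\sum_{i=0}^nv_i$ and $\Delta=\max W-W$. Let $E=\{a\mid\Delta(a)=0\}$ be the set of efficient actions, and put $\hat v_i=\min_{e\in E}v_i(e)$. A vector $u\in\mathbb R^n$ is **balanced** if:

(B1) $\sum_i(u_i-v_i(a))^+\le\Delta(a)$ for every $a\in A$;

(B2) there are weights $\lambda_b\ge0$, $b\notin E$, positive only where (B1) binds, such that for every $i$
$$\sum_{b\notin E}\lambda_b\,(u_i-v_i(b))^+\le1,\quad\text{with equality if } u_i<\hat v_i .$$

The set $\mathcal B$ of balanced vectors is defined without reference to the shock.

**Theorem 1.** *Every $u\in\mathcal B$ is the payoff vector of a truthful equilibrium of $(G_0)$. If the shock is regular, the following statements hold.*

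1. *For every $\sigma>0$ a stationary profile exists. At each one, expected total surplus, including the shock, is within $n(|A|-1)\sigma/\kappa$ of the first best.*
2. *Along any sequence of stationary profiles with $\sigma\to0$, the probability of an efficient action tends to one. The payoff vectors are bounded, and all their limit points belong to $\mathcal B$.*
3. *If the shock is mixed logit and the efficient action is unique, then for all small $\sigma$ every stationary profile is a Nash equilibrium. If the shock is logit, this holds for all $v$ and all $\sigma>0$, and all bids in a pure equilibrium are truthful.*
4. *For $v$ outside a Lebesgue-null set that does not depend on the shock, $\mathcal B$ has a finite, odd number of elements. For such $v$, the set of stationary payoff vectors converges to $\mathcal B$ in the Hausdorff distance as $\sigma\to0$.*

*Consequently, for almost every $v$ and every mixed logit shock, the set of pure Nash equilibrium payoffs of $(G_\sigma)$ converges to the same finite set $\mathcal B$ of truthful payoffs.*

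**Remarks:**

- Bernheim and Whinston (1986) show that the truthful payoffs form the Pareto frontier of the set (B1). They defend these payoffs by coalition-proofness. The refinement underlies the lobbying literature following Grossman and Helpman (1994), and Kirchsteiger and Prat (2001) have questioned it. Theorem 1 derives it from unilateral incentives alone.

- The closest earlier work is Martimort and Stole (2009), who ask whether a little private information refines the payoff set of a public good game. They use a continuum of actions and a scalar type. Their answer depends on restrictions on out-of-equilibrium bids: with uniform types and no restriction, the refinement has no bite. Martimort and Stole (2025) also find many equilibria with a scalar type. Here every action is chosen with positive probability, so every bid must satisfy a first-order condition.

- Martimort and Stole (2014), extending Jullien (2000), characterize the solution of a principal's non-smooth control problem by a multiplier that is a *probability* measure, concentrated where the participation constraint binds. Our argument starts from the counterpart of that multiplier for a multidimensional shock. Condition (B2) is the limit of the statement that every principal's multiplier has mass one. Their sufficiency argument does not apply to our program, and part 3 needs a separate proof.

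- Condition (B2) selects *among* truthful payoffs. It asks for one lottery, over the actions that tie with the efficient ones, that would cost all paying principals the same expected loss. Consider a project with values $V_i>0$ and cost $K\in(0,\sum_iV_i)$. Every division of the surplus with $0\le u_i\le V_i$ is truthful, but only the one of the form $u_i=\min\{V_i,k\}$ is balanced.

- The set $\mathcal B$ need not be a singleton. Take $v_0=(0,6,9,6)$, $v_1=(12,0,6,12)$, $v_2=(12,6,3,6)$ and $v_3=(12,12,6,0)$. Then $(9,9,9)$, $(10,7,10)$ and $(8,10,8)$ are all balanced.

- Selection by smoothing goes back to Nash (1953), and the use of shocks to discipline schedules to Klemperer and Meyer (1989). That margins bounded by equilibrium payoffs imply efficiency is the idea behind the weakly truthful equilibria of Prat and Rustichini (2003). Truthfulness under logit is a form of the constant-markup property of logit pricing; see Nocke and Schutz (2018).

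- Neither (R1) nor (R2) can be dropped, as the examples at the end show. The theorem does not treat mixed strategies. For regular shocks that are not mixed logit, such as Gaussian ones, it restricts all pure Nash equilibria but asserts existence only of stationary profiles.

**Proof of Theorem 1:**

**Overview.** Condition (R1) prevents any of a principal's margins $m_i(a)$ from exceeding her expected payoff by more than $O(\sigma)$, and this gives efficiency. Condition (R2) makes substitution between inefficient actions negligible. The multipliers then factor into a common weight and an individual loss, which gives (B2). Sufficiency follows from concavity along the segment joining two stationary bids. To attain each balanced vector, we compute a degree for the logit shock and carry it to every regular shock by a homotopy. Below, $C$ denotes positive constants independent of $\sigma$.

**Balanced vectors are truthful payoffs.** Let $u\in\mathcal B$ and $t_i=(v_i-u_i)^+$. Then
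$$y(a)=W(a)-\sum_iu_i+\sum_i(u_i-v_i(a))^+. \tag{1}$$
By (B1), $y$ is maximal on $E$ and on the support of $\lambda$. An agent who chooses from $E$ gives principal $i$ the payoff $u_i$. By (B2), each principal bids zero on some maximizer of $y$, so no deviation of hers lowers the agent's utility. If her deviation induces $a$, she therefore receives at most $m_i(a)+y(a)-\max y\le u_i$. Thus $t$ is an equilibrium of $(G_0)$.

**The multiplier.** Put $c_{ab}=w_{ab}(y/\sigma)/\sigma$ and define
$$\mu_i(a)\equiv-\frac{\partial\Pi_i}{\partial t_i(a)}=P_a-\sum_{b\ne a}c_{ab}\,\big(m_i(a)-m_i(b)\big). \tag{2}$$
Symmetry of $c$ gives $\sum_a\mu_i(a)=1$. So $t_i$ is stationary exactly when $\mu_i$ is a probability measure concentrated on $\{a\mid t_i(a)=0\}$.

**Lemma 1.** *Assume (R1). If $t_i$ is stationary against $t_{-i}$, then $\min v_i\le m_i\le v_i$ and*
$$0\le\max m_i-\Pi_i\le(|A|-1)\sigma/\kappa .$$

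**Proof of Lemma 1:** At a minimizer $a$ of $m_i$, (2) gives $\mu_i(a)\ge P_a>0$. Hence $t_i(a)=0$ and $\min m_i\ge\min v_i$.

Let $x_1<\dots<x_k$ be the values of $m_i$, and let $B_j=\{a\mid m_i(a)>x_j\}$ for $j<k$. When (2) is summed over $B_j$, the terms internal to $B_j$ cancel. By (R1),
$$0\le P(B_j)-(x_{j+1}-x_j)\,\frac{\kappa}{\sigma}\,P(B_j)\big(1-P(B_j)\big).$$
Thus $(x_{j+1}-x_j)(1-P(B_j))\le\sigma/\kappa$. The sum of the left-hand sides over $j<k$ equals $\max m_i-\Pi_i$. $\square$

We record two further facts. First, let $p_0=\min_aP_a(0)$. Any maximizer of $z$ is chosen with probability at least $p_0$. By (R1), the log-odds of $b$ increase in $z_b$ at rate at least $\kappa$. Raising $z_b$ to $\max z$ therefore shows that
$$P_b(z)\le p_0^{-1}\exp\big(-\kappa(\max z-z_b)\big). \tag{3}$$
Conversely, if $\max z-z_b\le D$, then $P_b(z)\ge P_b(-D\mathbf 1_b)>0$. So $P_b\to0$ if and only if $\max z-z_b\to\infty$.

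Second, best replies exist. Truncating $t_i$ at $v_i-\min v_i$ leaves the agent's choice unchanged unless the bid on his original choice was truncated. In that event the old margin was below $\min v_i$, and the new margin is not. It is thus enough to maximize the continuous function $\Pi_i$ on a compact box.

**Existence and efficiency.** Formula (2) makes sense for bids of either sign. The stationary profiles are the zeros of the componentwise minimum $\Phi(t)=\min\{t,\mu(t)\}$. Consider the box
$$O=\{t\mid -1<t_i(a)<v_i(a)-\min v_i+1\ \text{ for all } i,a\}.$$
Component $(i,a)$ of $\Phi$ is negative on the face $t_i(a)=-1$. It is positive on the opposite face, where $a$ minimizes $m_i$. So $\Phi$ is homotopic to the identity without zeros on the boundary. Its Brouwer degree on $O$ is one, and it has a zero.

Let $J$ be a set of principals whose bids are stationary. Put $S=y+\sum_{i\in J}m_i$ and $U=\mathbb E\max(y+\sigma\varepsilon)$. By Lemma 1,
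$$\mathbb E\max(S+\sigma\varepsilon)\le U+\sum_{i\in J}\max m_i\le U+\sum_{i\in J}\Pi_i+|J|(|A|-1)\sigma/\kappa. \tag{4}$$
When $J$ contains every principal, $S=W$, and (4) proves part 1. For any $J$, we have $U+\sum_{J}\Pi_i\le\sum_aP_aS(a)+\sigma\,\mathbb E\max\varepsilon$, so (4) also gives
$$\sum_aP_a\,\big(\max S-S(a)\big)\le C\sigma. \tag{5}$$

**Selection.** Take stationary profiles with $\sigma\to0$. By (5), $P_b=O(\sigma)$ for $b\notin E$. The bids are bounded by Lemma 1, so along a subsequence $m_i\to m_i^\circ$, $y\to y^\circ$ and $\Pi_i\to u_i$. Lemma 1 gives $u_i=\max m_i^\circ$, and part 1 gives $\max y^\circ+\sum_iu_i=\max W$. Therefore
$$\Delta(a)=\big(\max y^\circ-y^\circ(a)\big)+\sum_i\big(u_i-m_i^\circ(a)\big), \tag{6}$$
and every term on the right is non-negative. It follows that $m_i^\circ(e)=u_i$ for $e\in E$. Since $m_i^\circ\le\min\{u_i,v_i\}$, (6) also implies (B1).

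Now we use (R2). For distinct $b,d\notin E$ we have $\sqrt{P_bP_d}=O(\sigma)$, so $c_{bd}\to0$. Hence, for $b\notin E$,
$$\mu_i(b)=\sum_{e\in E}c_{eb}\,\big(m_i(e)-m_i(b)\big)+o(1). \tag{7}$$
Put $\lambda_b^\sigma=\sum_{e\in E}c_{eb}$. There are two cases.

- If $y^\circ(b)<\max y^\circ$, then $P_b$ is exponentially small in $1/\sigma$ by (3). So (R2) gives $\lambda_b^\sigma\to0$.
- If $y^\circ(b)=\max y^\circ$, then $\sum_i(m_i(e)-m_i(b))\to\Delta(b)>0$ by (6). Summing (7) over $i$ and using $\mu_i(b)\le1$ shows that $\lambda^\sigma_b$ is bounded.

Along a further subsequence $\lambda^\sigma\to\lambda$, and then $\mu_i(b)\to\lambda_b(u_i-m_i^\circ(b))$.

Suppose $\lambda_b>0$. If $m_i^\circ(b)<u_i$, then eventually $\mu_i(b)>0$, so $t_i(b)=0$ and $m_i^\circ(b)=v_i(b)$. If instead $m_i^\circ(b)=u_i$, then $v_i(b)\ge u_i$. In either case $u_i-m_i^\circ(b)=(u_i-v_i(b))^+$. Because $y^\circ(b)=\max y^\circ$, (6) shows that (B1) binds at $b$.

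Since $\mu_i$ has mass one, we conclude that
$$\mu_i(E)\to1-\sum_{b\notin E}\lambda_b(u_i-v_i(b))^+ . \tag{8}$$
This limit is non-negative. If $u_i<\hat v_i$, then eventually $t_i>0$ on $E$, so the limit is zero. This is (B2), and part 2 is proved.

**Sufficiency.** By rescaling we may take $\eta=1$. Let $L_a(z)=e^{z_a}/\sum_be^{z_b}$.

*The logit shock.* Here $P=L$ and $w_{ab}=P_aP_b$, so
$$\mu_i(a)=\frac{P_a}{\sigma}\big(r_i-m_i(a)\big),\qquad r_i\equiv\Pi_i+\sigma. \tag{9}$$
A stationary bid is therefore $t_i=(v_i-r_i)^+$, where
$$\sum_aP_a\big[(r_i-v_i(a))^+-\sigma\big]=0. \tag{10}$$
Multiply (10) by $\sum_be^{y(b)/\sigma}$ and hold $t_{-i}$ fixed. Term $a$ becomes a positive constant times $e^{(v_i(a)-r_i)^+/\sigma}[(r_i-v_i(a))^+-\sigma]$, which is strictly increasing in $r_i$. So there is at most one stationary bid against $t_{-i}$. A best reply exists and is stationary, so it is that bid.

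*Mixed logit shocks.* Now $P_a=\mathbb EL_a$ and $w_{ab}=\mathbb E[L_aL_b]$, with $L$ evaluated at $z+\xi$. Let $R=\max\xi-\min\xi$. The ratio $L_a(z+\xi)/L_a(z)$ lies between $e^{-R}$ and $e^R$. Hence, up to constant factors uniform in $z$,
$$P_a(z)\asymp L_a(z),\qquad w_{ab}\asymp P_aP_b. \tag{11}$$

Let $E=\{e\}$. Suppose that along a sequence $\sigma\to0$ there are stationary profiles $t$ at which principal $i$ has a best reply $t_i'\neq t_i$. Both bids are stationary against $t_{-i}$. It suffices to show that $\Pi_i$ cannot be stationary at both. Below, $b$ and $d$ range over $A\setminus\{e\}$.

The function $S=y+m_i$ does not depend on $i$'s bid. Describe a bid by $m_i(e)$ and by $h_a=(m_i(e)-m_i(a))/\sigma$. Set
$$q_b=e^{(y(b)-y(e))/\sigma}=e^{(S(b)-S(e))/\sigma}e^{h_b},\qquad Q=\sum_bq_b.$$
Then $\Pi_i=m_i(e)-\sigma\varphi(h)$, where $\varphi(h)=\sum_bP_bh_b$ depends on the bid only through $h$.

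*Step 1: uniform bounds.* We claim that, uniformly on the segment from $t_i$ to $t_i'$,
$$Q\to0,\qquad h_b\ge-C,\qquad\sum_bq_bh_b^+\le C. \tag{12}$$
At $t_i$, part 2 gives $P_e\to1$, so $Q\to0$. Since $P_e(\max m_i-m_i(e))\le\max m_i-\Pi_i$, Lemma 1 gives $h_b\ge-C$. These two facts imply $(S(e)-S(b))/\sigma\to\infty$.

Now apply (5) to $t_i'$ with $J=\{i\}$. It gives $P_e\to1$ at $t_i'$ as well, so the first two bounds hold there too. At both ends, $\mu_i(e)\ge0$ reads $\sum_bw_{eb}h_b\le P_e$, and $w_{eb}\asymp q_b$ by (11). This gives the third bound. The bounds extend to the segment because $q_b$ and $q_bh_b^+$ are convex in $h_b$.

*Step 2: the first-order conditions almost hold along the segment.* Let $X_b=e^{\xi_b-\xi_e}$, so that $L_b=q_bX_b/(1+\sum_dq_dX_d)$. Then
$$\mathbb EL_b=q_b\big(\mathbb EX_b+O(Q)\big),\qquad\mathbb E[L_bL_d]=q_bq_d\big(\mathbb E[X_bX_d]+O(Q)\big).$$
Write $\bar h=\sum_aL_ah_a$. By (12), uniformly on the segment,
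$$\mathbb E[L_b\bar h]=P_b\big(\Gamma_b(h)+o(1)\big),\qquad\Gamma_b(h)\equiv\sum_d\frac{\mathbb E[X_bX_d]}{\mathbb EX_b}\,q_dh_d^+ .$$
The function $\Gamma_b$ is convex, and it is bounded on the segment.

At both ends, $\mu_i(b)=\mathbb E[L_b(1+h_b-\bar h)]\ge0$, and so $1+h_b-\Gamma_b(h)\ge-o(1)$. The left side is concave in $h$, so this inequality holds on the whole segment. For small $\sigma$ we thus have $2+h_b-\Gamma_b(h)+o(1)\ge\max\{\tfrac12,h_b-C\}$. Together with $h_b\ge-C$, this yields
$$\mathbb E[L_b(2+h_b-\bar h)]\ge C^{-1}q_b(1+|h_b|). \tag{13}$$

*Step 3: concavity.* Let $\delta$ be the difference between the values of $h$ at the two ends. If $\delta=0$, the bids differ by a non-zero constant. The higher bid is then positive everywhere and cannot be stationary, since $\mu_i$ has mass one.

So let $\delta\neq0$, and write $\bar\delta=\sum_aL_a\delta_a$. The derivative of $L_a$ in direction $\delta$ is $L_a(\delta_a-\bar\delta)$. Differentiating $\varphi=\mathbb E\bar h$ twice gives
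$$\begin{aligned}\varphi''&=\mathbb E\sum_{a\in A}L_a(\delta_a-\bar\delta)^2(2+h_a-\bar h)\\&=\sum_b\delta_b^2\,\mathbb E[L_b(2+h_b-\bar h)]-2\,\mathbb E\Big[\bar\delta\sum_bL_b\delta_bh_b\Big]-2\,\mathbb E\big[\bar\delta^2(1-\bar h)\big].\end{aligned}$$
Put $N=\sum_bq_b(1+|h_b|)\delta_b^2>0$. By (13), the first term is at least $N/C$. Using $L_b\le e^Rq_b$, (12) and the Cauchy–Schwarz inequality, we obtain
$$|\bar\delta|\le e^R\sqrt{QN},\qquad\Big|\sum_bL_b\delta_bh_b\Big|\le Ce^R\sqrt N,\qquad|\bar h|\le Ce^R .$$
The other two terms are therefore $O(\sqrt Q\,N)$, and $\varphi''>0$ for small $\sigma$. So $\Pi_i$ is strictly concave on the segment and cannot be stationary at both ends. This proves part 3.

**Generic finiteness.** Almost every $v$ has a unique efficient action $e$, which we now assume. Given a pair $(u,\lambda)$ satisfying (B1) and (B2), define
$$T=\{b\mid\lambda_b>0\},\qquad I=\{i\mid u_i<v_i(e)\},\qquad J_b=\{i\mid u_i>v_i(b)\}.$$
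Then $u_i=v_i(e)$ for $i\notin I$, and $(u_I,\lambda_T)$ solves the square system
$$\sum_{b\in T:\,i\in J_b}\lambda_b(u_i-v_i(b))=1\quad(i\in I),\qquad\sum_{i\in J_b}(u_i-v_i(b))=\Delta(b)\quad(b\in T). \tag{14}$$

**Lemma 2.** *For almost every $v$, every such pair has the following properties:*

*(a) the Jacobian of (14) in $(u_I,\lambda_T)$ is nonsingular;*

*(b) $u_i\ne v_i(b)$ for all $i$ and all $b\neq e$;*

*(c) (B1) is strict at every $b\notin T\cup\{e\}$;*

*(d) the inequality in (B2) is strict for $i\notin I$.*

*For such $v$, the set $\mathcal B$ is finite and each $u\in\mathcal B$ has a unique $\lambda$.*

**Proof of Lemma 2:** Use $v_1,\dots,v_n$, $v_0(e)$ and $(\Delta(b))_{b\neq e}$ as linear coordinates for $v$. Fix one of the finitely many patterns $(I,T,(J_b)_{b\in T})$, and consider (14) on the domain $\lambda_T\gg0$.

At a solution, the derivative of (14) in the parameters is surjective. Indeed, $\Delta(b)$ enters only equation $b$. Equation $i$ contains some $v_i(b)$ with coefficient $-\lambda_b\neq0$, and this parameter enters no other equation of the first group. The parametric transversality theorem gives (a) for almost every $v$.

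A failure of (b), (c) or (d) adds one equation, from a finite list, and preserves surjectivity:

- For (b), the parameter $v_i(b)$ does not occur in (14).
- For (c), the parameter $\Delta(b)$ does not occur in (14).
- For (d), the new equation is one more member of the first group.

The enlarged system has more equations than unknowns, so it has no solution for almost every $v$.

The set of pairs is closed. It is bounded because $\min v_i\le u_i\le v_i(e)$ and $\sum_b\lambda_b\Delta(b)\le n$. By (b)–(d), nearby pairs share the same pattern, so (a) makes each pair isolated. Hence there are finitely many. Finally, (c) shows that $u$ determines $T$. Two distinct weight vectors for the same $u$ would then put $(0,\lambda-\lambda')$ in the kernel of the Jacobian, contrary to (a). $\square$

**Attainment.** Fix $v$ as in Lemma 2, and fix $u^*\in\mathcal B$ with weights $\lambda^*$. Choose a closed ball $D$ centered at $u^*$ that contains no other balanced vector, and let
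$$\Omega=\{t\in O\mid(m_i(e))_{i=1}^n\in\operatorname{int}D\}.$$
We show that $\Phi$ has degree $\pm1$ on $\Omega$ for small $\sigma$.

*Step 1: reduction to the logit shock.* For $\theta\in[0,1]$, consider the mixture of shock laws with choice probabilities $P^\theta=\theta P+(1-\theta)L$. These laws are regular uniformly in $\theta$.

To check (R1), we may assume by symmetry that $A\setminus B$ contains a maximizer of $z$. Then $1-P(B)$ and $1-L(B)$ are both at least $p_0$. The left side of (R1) for the mixture is thus at least $\min\{\kappa,1\}\,p_0\,P^\theta(B)$.

To check (R2), suppose $P_a^\theta P_b^\theta\to0$, where $\theta$ may vary along the sequence. Then $\max z-\min\{z_a,z_b\}\to\infty$, so $P_aP_b\to0$ and $L_aL_b\to0$. The Cauchy–Schwarz inequality gives
$$w^\theta_{ab}=o\Big(\theta\sqrt{P_aP_b}+(1-\theta)\sqrt{L_aL_b}\Big)=o\Big(\sqrt{P^\theta_aP^\theta_b}\Big).$$

The proof of part 2 therefore applies when $\theta$ varies with $\sigma$. It shows that every limit point of $(m_i(e))_i$ is balanced. So, for small $\sigma$, no $\theta$ admits a stationary profile on $\partial\Omega$. By homotopy invariance, we may compute the degree for the logit shock.

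*Step 2: reduction to $n$ equations.* Deform the positive factors $P_a/\sigma$ in (9) to one. This does not change the zeros of $\Phi$, and it turns $\Phi$ into $t\mapsto t-\tau(\rho(t))$, where
$$\rho_i(t)=\Pi_i(t)+\sigma,\qquad\tau_i(r)=(v_i-r_i)^+.$$
The zeros correspond one-to-one to the solutions of $r-\rho(\tau(r))=0$, which is system (10). Where $\tau$ is differentiable, $\det(\mathrm{Id}-D\tau\,D\rho)=\det(\mathrm{Id}-D\rho\,D\tau)$. It thus suffices to show that exactly one solution of (10) corresponds to a point of $\Omega$, and that its Jacobian exists and is nonsingular.

*Step 3: rescaling.* Put $\lambda_b=P_b/(\sigma P_e)$ for $b\neq e$. Using (1), we can rewrite (10) as
$$\begin{aligned}\sigma^{-1}(r_i-v_i(e))^++\sum_{b\neq e}\lambda_b(r_i-v_i(b))^+&=1+\sigma\sum_{b\neq e}\lambda_b,\\ \sum_i(r_i-v_i(b))^+-\sum_i(r_i-v_i(e))^+-\Delta(b)&=\sigma\log(\sigma\lambda_b).\end{aligned}\tag{15}$$
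Let $I$ and $T$ be the sets associated with $(u^*,\lambda^*)$. For $i\notin I$, substitute $r_i=v_i(e)+\sigma s_i$. For $b\notin T$, use the second line to eliminate $\lambda_b$. The remaining unknown is $x=(r_I,s,\lambda_T)$. Let $x^*=(u_I^*,s^*,\lambda_T^*)$, where
$$s_i^*=1-\sum_b\lambda_b^*(u_i^*-v_i(b))^+,$$
which is positive by (d).

Take a small fixed neighborhood of $x^*$. For small $\sigma$, the arguments of all positive parts in (15) have constant, non-zero sign there, by (b) and $s^*\gg0$. By (c), the eliminated $\lambda_b$ and their derivatives tend to zero exponentially. Hence (15) converges in $C^1$ to system (14), supplemented by
$$s_i+\sum_{b\in T}\lambda_b(v_i(e)-v_i(b))^+=1\qquad(i\notin I).$$
By (a), this limit system has a nonsingular zero at $x^*$. So, for small $\sigma$, (15) has exactly one solution in the neighborhood, and that solution is nonsingular. It corresponds to a point of $\Omega$. Eliminating $\lambda_T$ through the second line of (15), whose derivative in $\lambda_b$ is non-zero, shows that the Jacobian of (10) is nonsingular too.

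Conversely, take any sequence of stationary profiles in $\Omega$ with $\sigma\to0$. The proof of part 2 and the uniqueness of $\lambda^*$ give $r\to u^*$, $P_e\to1$ and $P_eP_b/\sigma\to\lambda_b^*$. For $i\notin I$, (8) and (9) give $P_e(r_i-v_i(e))^+/\sigma\to s_i^*$. Thus $x\to x^*$, and for small $\sigma$ the solution just found is the only one in $\Omega$. The degree is $\pm1$.

For every regular shock and all small $\sigma$, the set $\Omega$ therefore contains a stationary profile. By part 2, its payoff vector tends to $u^*$. Since $\mathcal B$ is finite, this and part 2 give Hausdorff convergence.

Finally, choose the balls $D$ to be disjoint. For small $\sigma$, the corresponding sets $\Omega$ contain all zeros of $\Phi$. Their degrees are $\pm1$ and sum to one, so $|\mathcal B|$ is odd. This proves part 4, and the last assertion of the theorem follows from parts 3 and 4. $\square$

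**Regular shocks.** It remains to verify the two classes announced at the outset.

**Lemma 3.** *Every mixed logit shock is regular. So is every shock with density $e^{-V}$, where $V$ is $C^2$ and $\alpha\,\mathrm{Id}\le\nabla^2V\le\beta\,\mathrm{Id}$ for some $0<\alpha\le\beta$.*

**Proof of Lemma 3:** The first claim follows from (11).

For the second, let $K_a=\{x\mid x_a\ge x_b\text{ for all }b\}$. Action $a$ is chosen on $K_a-z$. The rate $w_{ab}$ is $2^{-1/2}$ times the surface integral of $e^{-V}$ over $(K_a\cap K_b)-z$, and this integral is continuous in $z$.

For (R1) we use the isoperimetric inequality of Kannan, Lovász and Simonovits (1995) and Bobkov (1999). For every log-concave probability measure $\nu$ with a density on a Euclidean space, there is $k>0$ such that every Borel set $F$, with $r$-neighborhood $F^r$, satisfies
$$\liminf_{r\downarrow0}\frac{\nu(F^r)-\nu(F)}{r}\ge k\min\{\nu(F),1-\nu(F)\}.$$
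Let $F$ be the set of shocks at which the choice lies in $B$. Then $F^r$ is contained in the corresponding set for $z+2r\mathbf 1_B$. This gives (R1) with $\kappa=k/2$.

Condition (R2) is a form of the tail independence found by Sibuya (1960) for Gaussian laws. Let $x^a$ minimize $V$ on $K_a-z$, and write $V_a=V(x^a)$ and $\gamma^a=\nabla V(x^a)$. Then $\gamma^a$ is a non-negative combination of the vectors $\mathbf 1_a-\mathbf 1_d$. So its $a$-coordinate is at least $|\gamma^a|/\sqrt2$, and its other coordinates are non-positive. With $M=\max\{|\gamma^a|,|\gamma^b|\}$, it follows that
$$\beta|x^a-x^b|\ge|\gamma^a-\gamma^b|\ge M/\sqrt2 .$$

On $K_a-z$ we have $V(x)\ge V_a+\frac\alpha2|x-x^a|^2$. Averaging this with the same bound for $b$ gives, on the common face,
$$V(x)\ge\tfrac12(V_a+V_b)+\tfrac\alpha2\Big|x-\tfrac{x^a+x^b}2\Big|^2+\tfrac\alpha8|x^a-x^b|^2 .$$
Hence $w_{ab}\le C\exp\big(-\tfrac12(V_a+V_b)-M^2/C\big)$.

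On the other hand, $K_a-z$ contains $x^a+K_a$. Integrating over the part of this cone within distance one of $x^a$ gives $P_a\ge C^{-1}e^{-V_a-M}$, and likewise for $b$. Therefore
$$w_{ab}\le Ce^{M-M^2/C}\sqrt{P_aP_b}.$$
If $M$ is bounded, so are $x^a$ and $x^b$, and $P_aP_b$ is bounded away from zero. So $P_aP_b\to0$ forces $M\to\infty$, which proves (R2). $\square$

**The role of the two conditions.**

*Without (R1), inefficient equilibria can survive.* Let $A=\{0,1\}$, $n=3$, $v_0=(0,-2)$ and $v_i=(0,1)$. Let $\varepsilon(1)-\varepsilon(0)$ have Student's law with two degrees of freedom, with density $f$ and upper tail $\bar F$. Condition (R2) holds, and $xf(x)\le2\bar F(x)$ for $x>0$.

Suppose the other principals bid zero. By truncation, a principal need only consider a bid $x\in[0,1]$ on action 1, which earns $(1-x)\bar F((2-x)/\sigma)$. The logarithmic derivative of this payoff is at most $-\frac1{1-x}+\frac2{2-x}\le0$. So zero bids form a Nash equilibrium for every $\sigma$. The inefficient action 0 is chosen with probability tending to one.

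*Without (R2), truthful payoffs can fail to be limits.* Let $A=\{e,b,d\}$, $v_0=(0,\frac12,\frac12)$, $v_1=(1,1,0)$ and $v_2=(1,0,1)$. The only truthful payoff is $(\frac12,\frac12)$. Take nested logit shocks with nest $\{b,d\}$ and nesting parameter $\frac12$, so that
$$w_{eb}=P_eP_b,\qquad w_{ed}=P_eP_d,\qquad w_{bd}=P_bP_d\Big(1+\frac1{P_b+P_d}\Big).$$
Condition (R1) holds with $\kappa=1$.

Suppose that stationary payoffs converge to $(\frac12,\frac12)$ along a sequence $\sigma\to0$. Identity (6) uses only (R1), and it forces $m_1^\circ=(\frac12,\frac12,0)$ and $m_2^\circ=(\frac12,0,\frac12)$. By symmetry we may assume that $P_b\le P_d$ along a subsequence, so that $w_{bd}\ge P_b/2$. Then (2) gives $\sigma\mu_1(b)\le P_b\big(o(1)-\frac14\big)<0$, which contradicts stationarity.
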